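# How many variables does quantile-based clustering resolve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K$-quantiles clustering estimates a scale for every variable together with the partition. We ask whether its clusters become small in every variable as $K$ grows, as $K$-means clusters do. For independent asymmetric Laplace variables, from which the method is derived, they do not. In every dimension and for every $K$, all but at most three variables keep a fixed fraction of their dispersion. Moreover, the squared relative reductions of the scales have a sum bounded by an absolute constant. Corresponding bounds for mixtures are also free of $K$ and the dimension. In dimension at most four exactly one scale tends to zero, and the same holds for independent Gaussian variables in dimension at most three. Conversely, for i.i.d. variables the dimension-free bound on the reductions characterizes the asymmetric Laplace laws.

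## 1 Introduction

This paper is about the internal variable scaling of $K$-quantiles clustering (Hennig, Viroli and Anderlucci, 2019). The method represents clusters by quantiles and weights each variable by the inverse of its within-cluster dispersion. The weights are estimated jointly with the partition.

Joint estimation creates feedback. A variable that has been cut finely receives a large weight, which encourages cutting it again. With fixed weights, the within-cluster dispersion of every variable vanishes as $K\to\infty$. We ask for how many variables this remains true when the weights are estimated, and call these variables *resolved*.

Orders of magnitude do not settle the question. Cutting one variable into $K$ slices divides the product of the dispersions by roughly $K$, and so does cutting each of $p$ variables into $K^{1/p}$ slices. The choice is made by the constant term of the objective function. We bound this term over all allocations of resolution, including those in which arbitrarily many variables are cut only coarsely. For independent asymmetric Laplace variables, resolving four variables always costs more than slicing one.

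The theory in Hennig et al. (2019) treats $K$ as fixed, as does the consistency theory of Gallegos and Ritter (2013) for elliptical clusters. The closest earlier discussion that we know concerns the Gaussian analogue of the method, the determinant criterion of Friedman and Rubin (1967). Marriott (1971) proposed $K^2$ times the minimal determinant as an index for choosing $K$, calibrated on the uniform distribution. Our redundancy is a logarithmic counterpart of his index.

The quantization theory of Zador (1982), see Graf and Luschgy (2000), gives the constant term for a fixed norm. It does not cover norms that degenerate with $K$, and our results show that these can do strictly better. Other known mechanisms for neglecting variables start from differences between them. With a fixed Euclidean loss, variables of small variance are ignored until $K$ is large enough (see Liberty, Padaki and Ingber, 2026). In Minkowski weighted $K$-means, the weights concentrate on the least dispersed variables as the exponent tends to one (de Amorim and Makarenkov, 2026). The effect studied here occurs for identically distributed variables and persists as $K\to\infty$. We know of no earlier bound on the number of resolved variables.

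Section 2 introduces the redundancy and a lower bound for it. Section 3 gives the bounds that hold for all $K$ and $p$. Section 4 treats the limit $K\to\infty$, with exact counts in low dimensions and the characterization of the asymmetric Laplace laws. Section 5 discusses what remains open. Proofs are collected in the Appendix.

## 2 The $K$-quantiles functional and its redundancy

Let $X=(X_1,\ldots,X_p)\sim P$. We assume throughout:

**A1** $P$ has a density $f$, with $\mathbb E\|X\|<\infty$ and $\mathbb E|\log f(X)|<\infty$.

The entropy $-\mathbb E\log f(X)$ is written $h(f)$ or $h(X)$.

### 2.1 Scales and resolved variables

A parameter $\Theta$ consists of barycenters $\xi_1,\ldots,\xi_K\in\mathbb R^p$, levels $\theta_j\in(0,1)$ and weights $\lambda_j>0$. Let $\mathcal Q(x,\theta,\xi)=\theta(x-\xi)_++(1-\theta)(\xi-x)_+$. The population version of Definition 1 of Hennig et al. (2019) minimizes
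$$
V_K(\Theta,P)=\mathbb E\min_k\sum_{j=1}^p\lambda_j\mathcal Q(X_j,\theta_j,\xi_{kj})-\sum_{j=1}^p\log\lambda_j\theta_j(1-\theta_j).
$$
We reparametrize by
$$
\alpha_j=\frac1{\lambda_j\theta_j},\qquad \beta_j=\frac1{\lambda_j(1-\theta_j)},\qquad \sigma_j=\alpha_j+\beta_j,\qquad g_j(t)=\frac{t_+}{\alpha_j}+\frac{(-t)_+}{\beta_j},
$$
and call $\sigma_j$ the *scale* of variable $j$.

The asymmetric Laplace law $\mathrm{AL}(\alpha_j,\beta_j)$ is the law of $\alpha_jE_1-\beta_jE_2$, where $E_1,E_2,\ldots$ are independent standard exponential variables. It has density $e^{-g_j}/\sigma_j$ and entropy $1+\log\sigma_j$. Thus
$$
V_K(\Theta,P)=-\mathbb E\log\max_kq_k(X),\qquad q_k(x)=\prod_{j=1}^p\sigma_j^{-1}e^{-g_j(x_j-\xi_{kj})}. \tag{1}
$$

At a minimizer, the scales measure the widths of the clusters. Let $C(X)$ be the cluster of $X$ and $D_j=\mathbb E|X_j-\xi_{C(X)j}|$. Differentiating in $\alpha_j$ and $\beta_j$ with the partition held fixed gives $D_j=(\alpha_j^2+\beta_j^2)/\sigma_j$, so
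$$
D_j\le\sigma_j\le2D_j. \tag{2}
$$
The following definition avoids assuming that a minimizer exists.

**Definition 1.** A sequence $(\Theta_K)$ is *asymptotically optimal* if $V_K(\Theta_K,P)-\inf_\Theta V_K(\Theta,P)\to0$. Its *number of resolved variables* is the largest $m$ such that $m$ of the scales tend to zero along a common subsequence.

At least one variable is resolved, because $V_K\ge\sum_j\log\sigma_j$ and $\inf V_K\to-\infty$.

### 2.2 The cost of resolving $m$ variables

Define the *redundancy*
$$
\rho(\Theta)=V_K(\Theta,P)+\log K-h(f).
$$
It is nonnegative: by (1), it is at least the Kullback–Leibler divergence $\mathrm{KL}(f\,\|\,K^{-1}\sum_kq_k)$. Let
$$
\gamma_m=\frac{(m+1)^m}{m!\,e^m}\le\frac e{\sqrt{2\pi(m+1)}}, \tag{3}
$$
where the inequality is Stirling's. The sequence decreases, and
$$
\gamma_1=0.7357\ldots,\quad\gamma_2=0.6090\ldots,\quad\gamma_3=0.5310\ldots,\quad\gamma_4=0.4769\ldots
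$$

**Proposition 1.** *Suppose that $f>0$ and $|\log f(x)-\log f(y)|\le\sum_jb_j|x_j-y_j|$ for all $x,y$. If $b_j\sigma_j\le\epsilon<1$ for $m$ of the variables, then*
$$
\rho(\Theta)\ge\log\frac{1-\epsilon}{\gamma_m}.
$$

Appendix A.1 contains the proof. The constant $\gamma_m$ corresponds to Zador's comparison of a cluster with an $m$-dimensional ball. What matters here is that the bound holds for every $K$ and places no condition on the other $p-m$ scales.

## 3 Clustering under the asymmetric Laplace model

We now consider data with $L\le K$ true clusters of the form on which the method is based.

**A2** $X=\mu_Z+W$, where $Z\in\{1,\ldots,L\}$ and $\mu_1,\ldots,\mu_L\in\mathbb R^p$. The variables $Z,W_1,\ldots,W_p$ are independent, and $W_j\sim\mathrm{AL}(\alpha_j^0,\beta_j^0)$ with $\alpha_j^0,\beta_j^0\ge0$ and $\sigma_j^0=\alpha_j^0+\beta_j^0>0$.

Exponential variables are thus included. Write $r_j=\sigma_j/\sigma_j^0$, with ordered values $r_{(1)}\le\cdots\le r_{(p)}$. Put
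$$
\theta_*=\min_j\frac{\min(\alpha_j^0,\beta_j^0)}{\sigma_j^0},\qquad N=\lfloor K/L\rfloor,\qquad R=\frac KN\,e^{-I(X;Z)},
$$
where $I(X;Z)=h(X)-h(W)\in[0,\log L]$ is the mutual information. Then $1\le R<2L$, and $R=1$ if $L=1$.

### 3.1 Slicing a single variable

Our benchmark cuts every true cluster into at most $N$ slices along the first variable.

**Proposition 2.** *Under A2, $\inf_\Theta V_K(\Theta,P)\le h(W)+\log(2/N)$. Equivalently, $\inf_\Theta\rho(\Theta)\le\log(2R)$.*

The construction is in Appendix A.2. Call $\Theta$ *competitive* if $\rho(\Theta)\le\log(2R)$. Every minimizer is competitive.

### 3.2 Bounds for all $K$ and $p$

**Theorem 1.** *Under A2, every competitive $\Theta$ satisfies*
$$
r_{(m)}\ge\theta_*(1-2R\gamma_m),\qquad m=1,\ldots,p.
$$
*In particular, if $L=1$, then $\sigma_j\ge0.046\,\theta_*\sigma_j^0$ for all but at most three variables, whatever $K$ and $p$ are.*

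See Appendix A.3 for the proof. The number three comes from $\gamma_4<\frac12<\gamma_3$. By (2), the bound for a minimizer applies to its mean absolute residuals, up to a factor of two.

For arbitrary centers and proportions, (3) shows that fewer than $19R^2$ variables have $r_j<\theta_*/2$. If the proportions are equal and $L$ divides $K$, then $\log R$ is the conditional entropy of $Z$ given $X$. This does not depend on $K$, and it tends to zero as the centers move apart. Once $R<1.048$, there are again at most three exceptional variables.

The next theorem shows that most scales are hardly reduced at all.

**Theorem 2.** *Assume A2 and let $S=\sum_{j=1}^p(1-r_j)_+^2$. If $L=1$, every $\Theta$ satisfies $S\le64e^{4+2\rho(\Theta)}$. For general $L$, every competitive $\Theta$ satisfies*
$$
S\le c_0L^2,\qquad c_0=1024e^4 .
$$

This is proved in Appendix A.4. It follows that at most $c_0L^2/\epsilon^2$ scales fall below $1-\epsilon$ times their true within-cluster value. The bound does not depend on $K$, $p$, the centers, the proportions or the skewness.

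### 3.3 Notes on samples and constrained versions

Theorem 1 carries over to large samples. Let $P_n$ be the empirical distribution of $n$ independent observations from $P$.

**Proposition 3.** *Assume A2 and fix $K$. If $V_K(\hat\Theta_n,P_n)\le\inf_\Theta V_K(\Theta,P_n)+o(1)$ a.s., then the scale ratios of $\hat\Theta_n$ satisfy $\liminf_n\hat r_{(m)}\ge\theta_*(1-2R\gamma_m)$ a.s.*

The argument is in Appendix A.5.

Hennig et al. (2019) impose $\lambda_j\le\lambda^+$ in their consistency theorem. If $\theta_*>0$ and $\lambda^+$ is large enough to admit the benchmark, constrained minimizers are competitive and both theorems apply. This requires $\lambda^+$ of order $K$.

A fixed bound gives the opposite behaviour. The constrained infimum then tends to $p\log(4/\lambda^+)$, the least possible value of the penalty term. This forces $\lambda_j\to\lambda^+$, $\theta_j\to\frac12$ and $D_j\to0$ for every $j$. For the same reason, all $D_j$ vanish in the unscaled versions of the method.

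## 4 Asymptotic theory

As $K\to\infty$, Proposition 1 can be strengthened by accounting for the variation of the density. For a univariate density $f_j$, let
$$
\delta_p(f_j)=(p+1)\log\int f_j^{p/(p+1)}-h(f_j).
$$
Direct integration gives $\delta_p(f_j)=\delta(p)$ for asymmetric Laplace laws and $\delta_p(f_j)=\delta(p)/2$ for Gaussian laws. Here $\delta(p)=(p+1)\log(1+1/p)-1$, which decreases in $p$.

**A3** The $X_j$ are independent. Each density $f_j$ is continuous and positive on an open interval and zero outside it, with $\mathbb E|\log f_j(X_j)|<\infty$ and $\delta_p(f_j)<\infty$.

**Proposition 4.** *Assume A3, and let $J$ be a set of $m\ge1$ variables. Along any sequence of parameters with $\sigma_j\to0$ for all $j\in J$,*
$$
\liminf\rho\ge-\log\gamma_m+\sum_{j\in J}\delta_p(f_j).
$$

For a single asymmetric Laplace variable the right side equals $\log2$, which matches Proposition 2.

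**Theorem 3.** *Let $(\Theta_K)$ be asymptotically optimal.*

*(a) Under A2 with $L=1$, the number of resolved variables is exactly one if $p\le4$, at most two if $p\le24$, and at most three for every $p$.*

*(b) For independent Gaussian variables, it is exactly one if $p\le3$, and less than $p$ if $2\le p\le29$.*

Appendices A.6 and A.7 contain the proofs.

In the Gaussian case, every uncut variable pays for the misfit of the asymmetric Laplace density. In high dimensions this cost dominates, and it does so for any misfit. To state this, let the $X_j$ be i.i.d. with density $f_0$. Define the one-cluster scale $\bar\sigma$ by $1+\log\bar\sigma=\inf_\Theta V_1(\Theta,f_0)$, and put
$$
\sigma^*=\sup\{\alpha+\beta:\ \alpha,\beta\ge0,\ f_0=\nu*\mathrm{AL}(\alpha,\beta)\text{ for some distribution }\nu\}.
$$
Here $\mathrm{AL}(0,0)$ is the point mass at zero. For Gaussian $f_0$, Cramér's decomposition theorem gives $\sigma^*=0$.

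**Theorem 4.** *Let $f_0$ be bounded, with a finite absolute moment of some order greater than one.*

*(a) For every $\epsilon>0$ there is a constant $c=c(f_0,\epsilon)$ with the following property. For every $p\ge2$ and every asymptotically optimal sequence, at most $c\log p$ scales exceed $\sigma^*+\epsilon$ once $K$ is large.*

*(b) We have $\sigma^*<\bar\sigma$ unless $f_0$ is a translate of some $\mathrm{AL}(\alpha,\beta)$ with $\alpha,\beta\ge0$.*

*Consequently, along asymptotically optimal sequences, $\limsup_K\sum_j(1-\sigma_j/\bar\sigma)_+^2$ is bounded in $p$ if $f_0$ is such a translate, and grows linearly in $p$ otherwise.*

This is proved in Appendix A.8. The convolution condition defining $\sigma^*$ is the classical condition for equality in Shannon's lower bound (Gerrish and Schultheiss, 1964; Kostina, 2017, Theorem 4).

## 5 Conclusion

Under its own model, $K$-quantiles clustering turns surplus clusters into fine resolution in only a bounded number of variables. For $p\ge2$ i.i.d. asymmetric Laplace variables, the ratio of the largest to the smallest fitted scale tends to infinity with $K$. Very unequal weights in a fine partition are therefore not, by themselves, evidence that the variables differ in relevance.

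We do not know whether exactly one asymmetric Laplace variable is resolved when $p>4$. The constants in Theorems 1 and 2 and their dependence on $L$ are not claimed to be sharp. Their content is uniformity in $K$ and $p$, and they say little for small $K$. Finally, the results concern competitive or nearly optimal parameters. A poorer local optimum of the greedy algorithm may behave differently.

## A Appendix: Proofs

Write $\ell_k=\log(q_k/f)$ on $\{f>0\}$, so that $\mathbb E\max_k\ell_k(X)=\log K-\rho$. For any number or function $s$,
$$
\max_k\ell_k\le s+\sum_k(\ell_k-s)_+ . \tag{4}
$$
Let $\phi(t)=t_+e^{-t}$, the density of $E_1+E_2$. For $\mathcal T\subseteq\{f>0\}$ and constant $s$,
$$
\int_{\mathcal T}(\ell_k-s)_+\,f=e^{-s}\int_{\mathcal T}\phi(\ell_k-s)\,q_k . \tag{5}
$$
Inequality (4) is the device of Lai and Robbins (1976). Combining a union bound with a change of measure is standard in lossy source coding (Kostina and Verdú, 2012). The task is then to show that $\ell_k$ is not concentrated under $q_k$.

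### A.1 Proof of Proposition 1

Suppose that the $m$ variables are the first $m$, and let $Y\sim q_k$. For $j\le m$, write $Y_j=\xi_{kj}+c_jE_j$, where $c_j\in\{\alpha_j,-\beta_j\}$ is random and independent of $E_j$. Take $E_{m+1},E_{m+2}$ independent of $Y$. Then $s\mapsto\mathbb E\phi(\ell_k(Y)-s)$ is the continuous density of
$$
U=\ell_k(Y)-E_{m+1}-E_{m+2}.
$$

Let $T=E_1+\cdots+E_{m+2}$ and $\omega_i=E_i/T$. The variable $T$ is independent of $\omega$ and has a gamma density with maximum
$$
\max_{t>0}\frac{t^{m+1}e^{-t}}{(m+1)!}=\frac{\gamma_m}e. \tag{6}
$$

Condition on $\omega$, on $c_1,\ldots,c_m$ and on $Y_{m+1},\ldots,Y_p$. Then $U=\text{const}-T-\log f(Y)$. As a function of $T$, the term $\log f(Y)$ has Lipschitz constant at most $\sum_{j\le m}b_j|c_j|\omega_j\le\epsilon$. Hence $U$ decreases in $T$ at rate at least $1-\epsilon$, and its conditional density is at most $M=\gamma_m/\{e(1-\epsilon)\}$. Averaging and using (5) gives
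$$
\mathbb E(\ell_k(X)-s)_+\le Me^{-s}\qquad\text{for all }s\in\mathbb R. \tag{7}
$$
With $s=\log(KM)$, inequality (4) yields $\log K-\rho\le\log(KM)+1$, which is the claim. ∎

### A.2 Proof of Proposition 2

We use the usual point density proportional to the square root of the density of $W_1$. Rescale so that $\sigma_1^0=1$, and write $\alpha=\alpha_1^0$, $\beta=\beta_1^0$, $n_+=\lceil\alpha N\rceil$ and $n_-=\lceil\beta N\rceil$. Let $F$ consist of the points
$$
-2\alpha\log(i/n_+)\quad(1\le i\le n_+),\qquad 2\beta\log(i/n_-)\quad(1\le i\le n_-).
$$
If $\alpha\beta>0$, both lists contain zero, so $|F|=n_++n_--1\le N$. Otherwise $|F|=N$.

For $\alpha>0$ and $0\le a<b\le\infty$,
$$
\int_a^b\min(x-a,b-x)\,e^{-x/\alpha}\,dx=\alpha^2\big(e^{-a/(2\alpha)}-e^{-b/(2\alpha)}\big)^2 .
$$
Each of the $n_+$ gaps of $F$ on the positive axis therefore contributes $\alpha^2/n_+^2$ to $\mathbb E\min_{t\in F}|W_1-t|$. Their total is at most $\alpha/N$. Likewise, the negative axis contributes at most $\beta/N$, so the expectation is at most $1/N$.

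Take the barycenters $\mu_l+(t,0,\ldots,0)$ for $l\le L$ and $t\in F$, with repetitions if there are fewer than $K$. Put $\alpha_1=\beta_1=1/N$, and use the true parameters for $j\ge2$. A true parameter equal to zero is approached by a limit. Assigning $X$ to the best barycenter with $l=Z$ gives
$$
\inf V_K\le1+\log(2/N)+\sum_{j\ge2}(1+\log\sigma_j^0)=h(W)+\log(2/N).\qquad∎
$$

### A.3 Proof of Theorem 1

We may assume that $\theta_*>0$ and $\epsilon=r_{(m)}/\theta_*<1$. Shifting coordinate $j$ by $t$ changes each component density by a factor of at most $e^{b_j|t|}$, where $b_j=1/(\theta_*\sigma_j^0)$. The same then holds for $f$. Since $b_j\sigma_j=r_j/\theta_*$, Proposition 1 gives
$$
\frac{1-\epsilon}{\gamma_m}\le e^{\rho}\le2R .
$$
The last statement follows from $1-2\gamma_4>0.046$. ∎

### A.4 Proof of Theorem 2

The idea, as in the Kolmogorov–Rogozin inequality (Rogozin, 1961), is that many independent summands spread out $\ell_k$. This can fail on an atypical set of observations, which we treat separately.

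First let $L=1$ and, without loss of generality, $\mu_1=0$. Define
$$
d_j(t)=\begin{cases}(1-\alpha_j/\alpha_j^0)_+,&t>\alpha_j^0>0,\\(1-\beta_j/\beta_j^0)_+,&t<-\beta_j^0<0,\\0,&\text{otherwise,}\end{cases}
\qquad v(x)=\sum_jd_j(x_j)^2,\qquad\bar v=\mathbb Ev(X).
$$
The function $(1-t)_+^2$ is convex and nonincreasing. Omitting any term of weight zero, we obtain
$$
\mathbb Ed_j(X_j)^2=\frac1e\left\{\frac{\alpha_j^0}{\sigma_j^0}\Big(1-\frac{\alpha_j}{\alpha_j^0}\Big)_+^2+\frac{\beta_j^0}{\sigma_j^0}\Big(1-\frac{\beta_j}{\beta_j^0}\Big)_+^2\right\}\ge\frac{(1-r_j)_+^2}e .
$$
Thus $S\le e\bar v$, and we may assume $\bar v\ge64$. Let $\mathcal T=\{f>0,\ v\ge\bar v/2\}$. Since $0\le d_j\le1$, the variance of $v(X)$ is at most $\bar v$. Chebyshev's inequality gives $P(\mathcal T^c)\le4/\bar v$.

Fix $k$ and cut the $j$th axis at $0$ and $\xi_{kj}$. Up to a null set, $\{f>0\}$ is a union of some of the resulting open boxes. Let $B$ be one of them, and let $Y\sim q_k(\cdot\mid B)$. Then $\ell_k(Y)=\sum_j\ell_{kj}(Y_j)$, where the $Y_j$ are independent and log-concave and each $\ell_{kj}$ is affine. We claim that
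$$
\operatorname{Var}\ell_{kj}(Y_j)\ge d_j(x_j)^2/32\qquad\text{for every }x\in B. \tag{8}
$$
By reflection, it suffices to consider a side of $B$ on the positive axis. There are two cases.

- *The side is $(\max(0,\xi_{kj}),\infty)$.* Then $\ell_{kj}(Y_j)$ is distributed as $\text{const}-(1-\alpha_j/\alpha_j^0)E_1$. Its variance is at least $d_j(x_j)^2$.

- *The side is $(0,\xi_{kj})$.* Then $d_j$ vanishes on it unless $\xi_{kj}>\alpha_j^0$, so assume this inequality. We have $\ell_{kj}(Y_j)=\text{const}-U$, with $U=(\xi_{kj}-Y_j)(1/\alpha_j^0+1/\beta_j)$. The density of $U$ is proportional to $e^{-au}$ on $(0,b)$, where $0<a<1<b$. It is therefore at most $(1-e^{-1})^{-1}$. A density bounded by $c$ has variance at least $1/(12c^2)$, and $(1-e^{-1})^2/12>1/32$.

This proves (8). If $B$ meets $\mathcal T$, it follows that $\ell_k(Y)$ has variance at least $\bar v/64$. Its law is log-concave, and a log-concave density is bounded by the reciprocal of its standard deviation (Bobkov and Chistyakov, 2015, Proposition 2.1). So the density of $\ell_k(Y)$ is at most $M=8/\sqrt{\bar v}$.

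Since $\int\phi=1$, summing over the boxes that meet $\mathcal T$ gives $\int_{\mathcal T}\phi(\ell_k-s)q_k\le M$ for every $s$. Outside $\mathcal T$ we use $\phi\le1/e$. Now apply (4) and (5), with $s=\log(KM)$ on $\mathcal T$ and $s=\log K$ elsewhere:
$$
\log K-\rho\le\log K+P(\mathcal T)\log M+1+e^{-1}.
$$
Also $P(\mathcal T^c)\log(1/M)\le(4/\bar v)(\sqrt{\bar v}/8)\le1/16$. Therefore $\log(1/M)\le\rho+3/2$, and $S\le e\bar v\le64e^{4+2\rho}$.

For general $L$, the function $V_K(\Theta,\cdot)$ is affine in the distribution. If $\Theta$ is competitive, some component $P_l$ therefore satisfies $V_K(\Theta,P_l)\le h(W)+\log(2/N)$. The redundancy of $\Theta$ with respect to $P_l$ is at most $\log(2K/N)\le\log(4L)$, and the first part applies. ∎

### A.5 Proof of Proposition 3

Assume $\theta_*>0$. All statements below hold almost surely. The law of large numbers, applied at the benchmark of Appendix A.2, gives
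$$
\limsup_nV_K(\hat\Theta_n,P_n)\le h(f)+\log(2R/K). \tag{9}
$$

Choose $c>0$ such that every interval of length $2c$ has probability at most $1/(4K)$ under each marginal. By the Glivenko–Cantelli theorem, eventually no $K$ such intervals contain more than half of the sample. Then, for all $\Theta$,
$$
V_K(\Theta,P_n)\ge\sum_j\Big(\frac c{2\sigma_j}+\log\sigma_j\Big).
$$
Together with (9), this shows that all fitted scales eventually exceed a constant $\sigma^->0$.

Fix $\epsilon\in(0,1)$, take $M$ as in (7), and put $s=\log(KM)$. Consider the functions $(\log q-\log f-s)_+$, where $q$ has the form in (1) with all scales at least $\sigma^-$. They have the integrable envelope $|\log f|+\text{const}$. Since $\log q$ is a minimum of $2^p$ affine functions, they form a VC-subgraph class. They therefore obey the uniform law of large numbers (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6).

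Suppose that $\hat r_{(m)}\le\theta_*\epsilon$ along a subsequence. Averaging (4) over the sample and using (7), we obtain along it
$$
h(f)-V_K(\hat\Theta_n,P_n)\le\log(KM)+1+o(1).
$$
By (9), $\epsilon\ge1-2R\gamma_m$. Letting $\epsilon$ range over the rationals completes the proof. ∎

### A.6 Proof of Proposition 4

Write $g(x)=\sum_jg_j(x_j)$, $G(x)=\min_kg(x-\xi_k)$ and $z=K\prod_j\sigma_j$. Then
$$
\rho=\mathbb EG(X)+\log z-h(f)\ge\log z-h(f).
$$
The parameter with all $\alpha_j,\beta_j$ doubled has nonnegative redundancy, which gives $\rho\ge h(f)-\log z-2p\log2$. Unless the lower limit of $\rho$ is infinite, we can thus pass to a subsequence that attains it and has $z\to z_0\in(0,\infty)$.

Split $x=(u,y)$ into the coordinates in $J$ and the others, and write $f(x)=f_J(u)f_{J^c}(y)$. Empty products equal one. For $c>0$, define
$$
\Lambda=\int f_J^{p/(p+1)},\qquad\tau(u)=\frac{f_J(u)^{-1/(p+1)}}\Lambda,\qquad\psi(u,y)=\tau(u)\log\frac{c\Lambda^{p+1}}{f_{J^c}(y)} .
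$$
Then $\mathbb E\tau=1$, the function $\psi$ is integrable, and
$$
\tau^{p+1}e^{\psi/\tau}f=c,\qquad\mathbb E\psi=\log c+h(f)+\sum_{j\in J}\delta_p(f_j). \tag{10}
$$
Let $B\subset\{f>0\}$ be a compact box. Since $G\ge0$, the argument for (4) gives
$$
\mathbb EG\ge\int_B\psi f-\sum_k\int_B\big(\psi(x)-g(x-\xi_k)\big)_+f(x)\,dx. \tag{11}
$$

Fix $\eta>0$. If the $k$th integrand is not identically zero, choose a point $(a,y_0)\in B$ at which it is positive. Every other such point $(u,y)$ has $|u_j-a_j|\le2\sigma_j\max_B\psi$ for $j\in J$. By uniform continuity, eventually and uniformly in $k$, all these points satisfy
$$
\psi(u,y)\le\psi(a,y)+\eta\tau(a),\qquad f(u,y)\le e^\eta f(a,y).
$$

The set $\{u:\sum_{j\in J}g_j(u_j)\le t\}$ has volume $(t^m/m!)\prod_{j\in J}\sigma_j$. Hence, by (6), for every real $w$,
$$
\int\Big(w-\sum_{j\in J}g_j(u_j)\Big)_+du=\frac{w_+^{m+1}}{(m+1)!}\prod_{j\in J}\sigma_j\le\frac{\gamma_m}e\,\tau(a)^{m+1}e^{w/\tau(a)}\prod_{j\in J}\sigma_j .
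$$
Apply this with $w=\psi(a,y)+\eta\tau(a)-\sum_{j\notin J}g_j(y_j-\xi_{kj})$. Then integrate over $y$, using the first identity in (10) and $\int e^{-g_j/\tau(a)}=\tau(a)\sigma_j$. The powers of $\tau(a)$ cancel, and the $k$th integral in (11) is at most
$$
e^{2\eta}\,\frac{c\gamma_m}e\prod_{j=1}^p\sigma_j .
$$

Sum over $k$ and pass to the limit along the subsequence. Then let $\eta\to0$ and let $B$ exhaust $\{f>0\}$. By (10),
$$
\liminf\rho\ge\log(cz_0)-\frac{cz_0\gamma_m}e+\sum_{j\in J}\delta_p(f_j).
$$
The choice $c=e/(z_0\gamma_m)$ gives the claim. ∎

### A.7 Proof of Theorem 3

If at least $m$ variables are resolved, Proposition 4 applies to some set of $m$ variables along a subsequence.

(a) Proposition 2 gives $\limsup\rho\le\log2<0.6932$. The three assertions follow from the monotonicity of $\delta$ and
$$
-\log\gamma_2+2\delta(4)>0.727,\qquad-\log\gamma_3+3\delta(24)>0.694,\qquad-\log\gamma_4>0.740 .
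$$

(b) We use Zador's theorem and his random coding bound (Graf and Luschgy, 2000, Theorem 6.2 and Proposition 9.3). Let $e_K=\inf_\xi\mathbb E\min_k\|X-\xi_k\|_1$. If $X$ has density $f$ on $\mathbb R^p$ and a finite moment of order greater than one, then
$$
Ke_K^p\to\kappa_p\Big(\int f^{p/(p+1)}\Big)^{p+1},\qquad\kappa_1=\frac14,\qquad\kappa_p\le\frac{\Gamma(1+1/p)^p\,p!}{2^p}\le\frac{p!}{2^p}. \tag{12}
$$

By equivariance, the variables may be taken to be standard Gaussian. For one such variable, (12) gives $Ke_K\to\sqrt{\pi/2}$. Set all $\theta_j=\frac12$. Quantize the first variable optimally, with $\sigma_1=2e_K$. For $j\ge2$ put $\xi_{kj}=0$ and $\sigma_j=2\sqrt{2/\pi}$. Comparison with this parameter shows that
$$
\limsup\rho\le\frac12+(p-1)\Big(\frac12+\log\frac2\pi\Big)\le0.5+0.0485\,(p-1). \tag{13}
$$
For $p\le3$ this is at most $0.597$, whereas resolving two variables costs at least $-\log\gamma_2+\delta(3)>0.646$.

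Next, $\delta(p)\ge1/(2p)-1/(6p^2)$. By (3), resolving all variables therefore costs at least
$$
\frac12\log\{2\pi(p+1)\}-\frac34-\frac1{12p}.
$$
This function is concave in $p$. It exceeds $0.676$ at $p=2$ and $1.866$ at $p=29$, where the last bound in (13) equals $0.5485$ and $1.858$. It thus exceeds that bound on the whole range. ∎

### A.8 Proof of Theorem 4

We begin with a compactness observation. Suppose that $\mathrm{KL}(f_0\,\|\,\nu_n*\mathrm{AL}(\alpha_n,\beta_n))\to0$. By Pinsker's inequality, the convolutions converge to $f_0$ in total variation. Their densities are at most $1/(\alpha_n+\beta_n)$, so $\alpha_n+\beta_n$ is bounded. Both the convolutions and their asymmetric Laplace factors are then tight, and hence so is $(\nu_n)$. Along a subsequence, $(\nu_n,\alpha_n,\beta_n)$ converges to some $(\nu,\alpha,\beta)$ with $f_0=\nu*\mathrm{AL}(\alpha,\beta)$.

(a) By this observation,
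$$
c_\epsilon=\inf\{\mathrm{KL}(f_0\,\|\,\nu*\mathrm{AL}(\alpha,\beta)):\ \nu\text{ arbitrary},\ \alpha+\beta\ge\sigma^*+\epsilon\}>0 .
$$
Given $\Theta$, let $w_k$ be the cluster probabilities, omitting those equal to zero. Let $P^{(k)}$ be the law of $X$ given cluster $k$, and let $P_j^{(k)}$ and $q_{kj}$ denote marginals. Then
$$
\rho\ge\sum_kw_k\mathrm{KL}(P^{(k)}\|q_k)\ge\sum_j\sum_kw_k\mathrm{KL}(P_j^{(k)}\|q_{kj})\ge\sum_j\mathrm{KL}\Big(f_0\,\Big\|\sum_kw_kq_{kj}\Big).
$$
The three steps use $-\sum_kw_k\log w_k\le\log K$, the product form of $q_k$, and convexity. Thus at most $\rho/c_\epsilon$ scales exceed $\sigma^*+\epsilon$.

It remains to bound $\rho$. Take optimal barycenters for the $\ell_1$ norm, with $\theta_j=\frac12$ and $\sigma_j=2e_K/p$. By (12), every asymptotically optimal sequence satisfies
$$
\limsup\rho\le\log\frac{p!\,e^p}{p^p}+p\,\delta_p(f_0).
$$
The moment condition and the Cauchy–Schwarz inequality give $\int f_0^{1/2}<\infty$. As $f_0$ is also bounded, $t\mapsto\log\int f_0^{1-t}$ is smooth near zero, with value zero and derivative $h(f_0)$ there. Taking $t=1/(p+1)$ shows that $\delta_p(f_0)=O(1/p)$. By Stirling's formula, $\limsup\rho\le\frac12\log p+O(1)$, which proves (a).

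(b) Suppose that $f_0$ is not a translate of an asymmetric Laplace law. The compactness observation, applied to point masses $\nu_n$, shows that $\inf_q\mathrm{KL}(f_0\|q)>0$, where $q$ ranges over all such translates. Hence $1+\log\bar\sigma>h(f_0)$. Convolution does not decrease entropy, so $h(f_0)\ge1+\log(\alpha+\beta)$ whenever $f_0=\nu*\mathrm{AL}(\alpha,\beta)$. It follows that $\sigma^*<\bar\sigma$.

For the final assertion, the asymmetric Laplace case follows from Theorem 2, since then $\bar\sigma=\sigma_j^0$ and $\limsup\rho\le\log2$. In every other case, apply (a) with $\epsilon=(\bar\sigma-\sigma^*)/2$. The sum is then eventually at least $(p-c\log p)(\epsilon/\bar\sigma)^2$, and it is always at most $p$. ∎
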